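# Stationarity in Group-Sparse Least Squares Is PLS-Complete for Every Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the complexity of the hierarchy of optimality conditions that Beck and Hallak established for group-sparse optimization. We prove that computing an $L$-stationary point (a fixed point of the proximal gradient mapping) of a strictly convex least squares function under a group-sparsity constraint is PLS-complete, however small the prescribed stepsize $1/L$ is. This holds for unconstrained groups of size two, and for ordinary sparsity with interval bounds. Hence $L$-stationarity and the two coordinate-wise conditions above it are computationally equivalent. On our instances the group coordinate descent methods can take $2^{\Omega(m^{1/7})}$ iterations, where $m$ is the number of groups. In contrast, for small stepsizes the problem is polynomially solvable if the constraint is replaced by a penalty, or if the restricted condition number is polynomially bounded. It is also polynomially solvable if the stepsize may depend on the output.

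## 1 Introduction

Sparse least squares is NP-hard [14], so the algorithms for it and for its group version aim at necessary optimality conditions. The basic condition is *$L$-stationarity* [3]. It describes the fixed points of the proximal gradient method with stepsize $1/L$, known in this setting as iterative hard thresholding [5].

Beck and Hallak [4] studied this condition for nonoverlapping groups. They showed that the proximal mapping is easy to compute, which fails for overlapping groups [2]. They also proved the hierarchy

$$\text{optimal}\ \Rightarrow\ \text{CWO}\ \Rightarrow\ L\text{-PCWO}\ \Rightarrow\ L\text{-stationary},$$

where CWO and PCWO stand for full and partial coordinate-wise optimality. The cost of reaching these conditions was left undetermined. Their guarantee for the proximal gradient method concerns limit points, and their bound for the two group coordinate descent methods is $2^m$ iterations. The hierarchy thus raises the question of which of its levels can be reached efficiently.

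Hardness at the top would not be surprising. Coordinate-wise optimality compares function values exactly, and for binary quadratic problems such conditions are PLS-complete [16] and can force exponentially long descent paths [15]. Stationarity with a small stepsize is much weaker. If $L$ exceeds the Lipschitz constant $L_f$ of the gradient, the condition reacts only to a move $\mathbf d$ that gains at least $\frac{L-L_f}{2}\|\mathbf d\|^2$. It therefore ignores the long moves of tiny gain on which those reductions rely.

Related work does not settle the question. Lu [13] bounded the number of support changes in the penalized problem. The convergence bounds in [1, 17] and the conditional lower bound in [12] concern approximation of the optimal value with a relaxed sparsity level. Stationarity problems are known to be complete for PPAD$\,\cap\,$PLS [6] and for PLS [8, 10], but there the difficulty comes from a nonconvex objective. We know of no published hardness result for thresholding fixed points of a convex function at stepsizes below $1/L_f$.

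We show that no level of the hierarchy is tractable, unless every problem in PLS is.

- Computing an $L$-stationary point of group-sparse least squares is PLS-complete even when $L/L_f$ is exponentially large (Theorems 4.4 and 4.6, Corollary 4.7).
- With no complexity assumption, descent methods that activate few groups per iteration can need $2^{\Omega(m^{1/7})}$ iterations to reach such a point (Theorem 5.1).
- For $L\ge 2L_f$, the hardness needs ill-conditioning, a constraint rather than a penalty, and a stepsize fixed in advance. Removing any one of these gives a polynomial bound (Theorems 5.2–5.4).

One case is not settled here: ordinary sparsity with no bounds on the variables.

The reduction gives the two coordinates of each group different tasks. The first ties the group to a linear system whose sparse solutions are the configurations of a computation. The second is a flag that raises the gradient of the groups that should enter next. The objective is arranged so that, once they have entered, reoptimization makes the oldest groups arbitrarily small. Thresholding then continues the computation at any stepsize. We borrow two standard devices: linearization of monomials as in [18], and Vandermonde (Reed–Solomon) encoding.

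**Paper layout.** Section 1.1 states the model, and Section 2 recalls the optimality conditions and the class PLS. Section 3 encodes a local search by sparse vectors. Section 4 proves the completeness results. Section 5 gives lower and upper bounds for methods.

**Notation.** The norm is Euclidean, $P_D$ is the projection onto $D$, and $\xi_+=\max\{\xi,0\}$. The variables are partitioned into $m$ groups. The blocks of group $i$ are $\mathbf x_i$ and $\nabla_i f(\mathbf x)$, and $I_1(\mathbf x)=\{i:\mathbf x_i\ne\mathbf 0\}$ is the set of active groups.

### 1.1 Problem Formulation

We consider

$$\min\ f(\mathbf x)+\lambda|I_1(\mathbf x)|\quad\text{s.t.}\quad \mathbf x\in C_s\cap B, \tag{P}$$

where $\lambda\ge0$, $C_s=\{\mathbf x:|I_1(\mathbf x)|\le s\}$ and $B=\prod_i D_i$. Each $D_i$ is closed and convex and contains $\mathbf 0$ in its interior, and $\nabla f$ is $L_f$-Lipschitz. This is a special case of the model in [4].

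Our hardness results concern two examples. In both, $\lambda=0$ and $f(\mathbf x)=\frac12\|\mathbf{Ax}-\mathbf b\|^2$. The data are rational, $\mathbf A$ has full column rank, and $L_f=\|\mathbf A\|^2\le1$.

**Example 1.1** (groups of size two). $D_i=\mathbb R^2$ for all $i$.

**Example 1.2** (ordinary sparsity with bounds). $D_i=[-r_i,r_i]\subset\mathbb R$, with $r_i>0$, for all $i$.

## 2 Mathematical Preliminaries

### 2.1 The Optimality Conditions

Let $T_L(\mathbf x)=\mathbf x-\frac1L\nabla f(\mathbf x)$. A point $\mathbf x$ is *$L$-stationary* if it minimizes $\frac\lambda L|I_1(\cdot)|+\frac12\|\cdot-T_L(\mathbf x)\|^2$ over $C_s\cap B$. Writing $\mathbf y=T_L(\mathbf x)$, the *score* of group $i$ at $\mathbf x$ is

$$\omega_i=\|\mathbf y_i\|^2-\|\mathbf y_i-P_{D_i}(\mathbf y_i)\|^2.$$

Let $\mathcal O(S)$ be a minimizer of $f$ over $\{\mathbf x\in B:I_1(\mathbf x)\subseteq S\}$. A feasible point is *group support optimal* (GSO) if it is such a minimizer for its own support.

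A GSO point is *CWO* if the objective cannot be lowered by deleting an active group $i$, adding an inactive group $j$, or doing both, and then applying $\mathcal O$. Only supports of size at most $s$ are tested. The point is *$L$-PCWO* if this holds for one active $i$ of least score and one inactive $j$ of largest score. The full and partial group coordinate descent methods, FGCD and PGCD, make improving moves until the respective condition holds. PGCD takes the best of its candidates.

The *group Lipschitz constant* $L_f^G\le L_f$ satisfies [4, Lemma 2.3]

$$f(\mathbf x+\mathbf d)\le f(\mathbf x)+\nabla f(\mathbf x)^T\mathbf d+\tfrac12L_f^G\|\mathbf d\|^2\quad\text{whenever }|I_1(\mathbf d)|\le2. \tag{2.1}$$

**Theorem 2.1** (hierarchy [4, Theorems 4.14 and 4.16]). *For $L\ge L_f^G$, CWO points are $L$-PCWO, and $L$-PCWO points are $L$-stationary.*

**Lemma 2.2** (certificate). *Let $f$ be convex, $\lambda=0$, and $\mathbf x$ be $L$-stationary. Let $T\supseteq I_1(\mathbf x)$ with $|T|=s$. Then $\mathbf x$ minimizes $f$ over the points of $B$ supported in $T$, and $\omega_i\ge\omega_{i'}$ for all $i\in T$, $i'\notin T$.*

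*Proof.* By [4, Corollary 4.3], $\mathbf x_i=P_{D_i}(\mathbf y_i)$ for active $i$, and some set $Q$ of $s$ groups with the largest scores satisfies $Q\cap\{i:\omega_i>0\}\subseteq I_1(\mathbf x)\subseteq Q$. If $|I_1(\mathbf x)|=s$, then $T=Q$. Otherwise no inactive group has a positive score. Since $\mathbf 0\in\operatorname{int}D_i$, this forces $\mathbf y_i=\mathbf 0$ for every inactive $i$. In both cases the score inequalities hold and $\mathbf x_i=P_{D_i}(\mathbf y_i)$ on $T$. The latter is the optimality condition of the restricted convex problem. □

### 2.2 The Class PLS

PLS [9] consists of the total search problems that reduce in polynomial time to the following problem; see [6] for this formulation.

**LocalOpt.** Given Boolean circuits $N:\{0,1\}^\nu\to\{0,1\}^\nu$ and $V:\{0,1\}^\nu\to\{1,2,\dots\}$, find $w$ with $V(N(w))\ge V(w)$.

We fix an instance and call such a word $w$ a *solution*.

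## 3 Encoding a Local Search by Sparse Vectors

### 3.1 States

For a word $w$, write $V=V(w)$ and $V'=V(N(w))$. Let $\sum_h b_h2^h$ be the binary expansion of $\max\{V'(V-V')-1,0\}$. Let the vector $\mathbf b(w)$ have one entry $2^{h/2}b_h$ for each even $h$, and two entries $2^{(h-1)/2}b_h$ for each odd $h$. Then

$$VV'-V'^2-\|\mathbf b(w)\|^2=1\quad\text{if $w$ is not a solution.} \tag{3.1}$$

Take a NAND circuit of polynomial size, with wires $1,\dots,d$ in topological order. Its first $\nu$ wires carry $w$. Its other wires include the $b_h$ and the bits of $N(w)$, $V$ and $V'$. From now on bits take the values $\pm1$.

We place copies of this circuit along a tape. Position $cd+h$, where $1\le h\le d$, holds wire $h$ of copy $c$. The bit $z_j$ at position $j$ has a *rule* $\varphi_j$. For a gate, the rule is the NAND of its arguments. For an input wire, it is the corresponding bit of $N(w)$ in the previous copy. Each rule is a polynomial of degree at most two in earlier bits.

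Position $j$ owns a *light slot* $2j-1$ of weight 1 and a *heavy slot* $2j$ of weight 2. A *literal* is a pair $\alpha=(l,\sigma)$ of a slot and a sign, and its weight $\operatorname{wt}(\alpha)$ is the weight of the slot. For an integer $k$, called a *phase*, set

$$W_k=\{k-4d,\dots,k\},\qquad Z_k=\{j:2j\in W_k\}.$$

The set $Z_k$ consists of $2d+1$ consecutive positions if $k$ is even, and of $2d$ if $k$ is odd. The last complete copy of the circuit in $Z_k$ is called the *source*.

**Definition 3.1** (state). A *state* is a pair $v=(k,z)$, with $z\in\{\pm1\}^{Z_k}$, such that $z_j=\varphi_j(z)$ for every $j\in Z_k$ located after the input wires of the source. The word on these input wires is denoted by $w(v)$.

The *successor* $v^+$ has phase $k+1$. It is obtained by deleting the first bit if $k$ is even, and by appending the bit given by the next rule if $k$ is odd. It is again a state, and

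$$w(v^+)=N(w(v))\ \text{ if }2d\mid k+1,\qquad w(v^+)=w(v)\ \text{ otherwise.} \tag{3.2}$$

These definitions are periodic, and we take phases and slots modulo $10d$.

For $l\in W_k\cup\{k+1\}$ and $j=\lceil l/2\rceil$, let $\psi_{k,l}=z_j$ if $j\in Z_k$, and $\psi_{k,l}=\varphi_j$ otherwise. The second case occurs only for the position just after $Z_k$. Define

$$\mathcal L(v)=\{(l,\psi_{k,l}(z)):l\in W_k\},\qquad \operatorname{next}(v)=(k+1,\psi_{k,k+1}(z)).$$

Thus $\mathcal L(v^+)$ arises from $\mathcal L(v)$ by adding $\operatorname{next}(v)$ and deleting the literal in slot $k-4d$. Any $4d+2$ consecutive slots have total weight

$$s_0=6d+3,$$

which is therefore the weight of $\mathcal L(v)\cup\mathcal L(v^+)$.

### 3.2 A Linear System with Few Sparse Solutions

Let $\mathcal P_k$ be the space of multilinear polynomials of degree at most four in $(z_j)_{j\in Z_k}$, with products reduced by $z_j^2=1$. Let $U$ consist of the tuples $\mathbf u=(u_k)$, where the *block* $u_k$ is a linear functional on $\mathcal P_k$. Taking the values on monomials as coordinates identifies $U$ with $\mathbb R^K$, where $K=\Theta(d^5)$.

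A state $v=(k,z)$ is represented by the vector $\mathbf v$ whose $k$th block is evaluation at $z$ and whose other blocks vanish. All entries of its $k$th block are $\pm1$.

For $\alpha=(l,\sigma)$ put $\chi_{k,\alpha}=(1+\sigma\psi_{k,l})/2$. We use the following linear maps.

- $\mathbf{Eu}$ lists $u_k(z_j-\varphi_j)$ for all $k$ and all equations in Definition 3.1.
- $\mathbf P_\alpha\mathbf u$ lists $u_k(\chi_{k,\alpha}z^J)$ for all $k$ with $l\in W_k$ and all monomials $z^J$ of degree at most $4-\deg\psi_{k,l}$.

Each row involves a single block, and $\mathbf P_\alpha$ has at most $K$ rows. Every state satisfies $\mathbf{Ev}=\mathbf 0$. The vector $\mathbf P_\alpha\mathbf v$ has entries in $\{0,\pm1\}$, and it is nonzero exactly when $\alpha\in\mathcal L(v)$.

For a set $\Lambda$ of literals, let

$$U(\Lambda)=\{\mathbf u:\mathbf{Eu}=\mathbf 0,\ \mathbf P_\alpha\mathbf u=\mathbf 0\text{ for all }\alpha\notin\Lambda\}.$$

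We say that $\Lambda$ *carries* $v$ if $\mathcal L(v)\subseteq\Lambda$, or equivalently if $\mathbf v\in U(\Lambda)$.

**Lemma 3.2** (sparse solutions). *Let $\operatorname{wt}(\Lambda)\le s_0$.*

*(a) If $\Lambda$ carries no state, then each block of each $\mathbf u\in U(\Lambda)$ vanishes on all polynomials of degree at most two.*

*(b) Otherwise $\Lambda$ carries exactly one state, or exactly two states $v,v^+$. Their vectors span $U(\Lambda)$.*

*Proof.* Call a slot *empty* if neither of its literals is in $\Lambda$, and *doubled* if both are. Call phase $k$ *covered* if $W_k$ has no empty slot. The phase of a carried state is covered.

Let $\mathbf u\in U(\Lambda)$. If $k$ is not covered, adding the equations of the two literals of an empty slot shows that

$$u_k\text{ vanishes on all polynomials of degree at most two.} \tag{3.3}$$

This proves the lemma when no phase is covered.

Call $j\in Z_k$ *pinned* in phase $k$ if one of its slots in $W_k$ is not doubled. Then some literal $(l,-\sigma)$ of that slot is outside $\Lambda$, and

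$$u_k(z_jz^J)=\sigma u_k(z^J)\quad\text{for }|J|\le3. \tag{3.4}$$

Suppose that a phase $k_0$ is covered. Then $\Lambda$ consists of one literal for each slot of $W_{k_0}$, together with additional literals. These have total weight at most 1 if $k_0$ is even, and at most 2 if $k_0$ is odd. Hence:

- no position has both of its slots doubled;
- at most one heavy slot is doubled;
- no heavy slot is doubled if $k_0$ is even.

In particular, in any phase at most one position is not pinned.

If $k$ is not covered, (3.4) reduces every monomial to one of degree at most one. By (3.3), $u_k=0$.

If $k$ is covered, apply the list above with $k_0=k$. For even $k$, every position of $Z_k$ is pinned by its heavy slot. For odd $k$, every position of $Z_k$ has both slots in $W_k$, so it is again pinned. By (3.4), $u_k$ is a multiple of evaluation at a point $z$ that depends only on $\Lambda$ and $k$. If the multiple is nonzero, then $\mathbf{Eu}=\mathbf 0$ shows that $(k,z)$ is a state, and the other equations show that $\Lambda$ carries it. Thus $U(\Lambda)$ is spanned by the carried states, and there is at most one of them per phase.

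Finally, suppose that two distinct phases are covered. Their windows intersect, since $2(s_0-2)>s_0$. Their union is then an arc of at least $4d+2$ slots. The weight bound forces it to have exactly $4d+2$ slots, with one literal of $\Lambda$ in each and none elsewhere. So the only covered phases are some $k$ and $k+1$. If both have carried states, these agree in the shared slots, which means that they are $v$ and $v^+$. □

### 3.3 A Spiral

The next lemma will make the oldest literal vanish under reoptimization. For a state $v$ of phase $k$, let $\pi(v)=(k+1)\bmod 2d$.

**Lemma 3.3** (spiral). *Let $\gamma_0,\dots,\gamma_{2d-1}$ be polynomially bounded positive integers. A rational matrix $\mathbf H$ with the following properties can be built in polynomial time. The vector $\mathbf{Hu}$ depends only on the values of the blocks on affine polynomials, and*

$$\langle \mathbf{Hv}-\mathbf{Hv}^+,\mathbf{Hv}^+\rangle=\gamma_{\pi(v^+)} \tag{3.5}$$

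*whenever $w(v)$ is not a solution.*

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_{2d-1}$ be the unit vectors of $\mathbb R^{2d}$, and put $\mathbf y_\pi=\mathbf e_\pi+\sum_{h>\pi}(1+\gamma_h)\mathbf e_h$. Then

$$\langle\mathbf y_\pi-\mathbf y_{\pi+1},\mathbf y_{\pi+1}\rangle=\gamma_{\pi+1}\quad(\pi<2d-1),\qquad\langle\mathbf y_{2d-1}-\mathbf y_0,\mathbf y_0\rangle=\gamma_0-\rho,$$

where $\rho=\gamma_0+\|\mathbf y_0\|^2-1-\gamma_{2d-1}$ is a polynomially bounded positive integer. With $w=w(v)$, set

$$\mathbf g(v)=\begin{cases}(V(N(w)),\mathbf b(w)),&\pi(v)=0,\\(V(w),\mathbf 0),&\pi(v)\ne0.\end{cases}$$

By (3.2), $\langle\mathbf g(v)-\mathbf g(v^+),\mathbf g(v^+)\rangle=0$ if $\pi(v)<2d-1$. If $\pi(v)=2d-1$ and $w$ is not a solution, this inner product equals 1 by (3.1).

Hence (3.5) holds if $\mathbf{Hv}$ consists of $\mathbf y_{\pi(v)}$ and $\rho$ copies of $\mathbf g(v)$. In each phase $k$, the entries of this vector are affine functions of the bits of the source. Define $\mathbf{Hu}$ by applying $u_k$ to these functions and summing over $k$. □

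## 4 Complexity of the Optimality Conditions

Fix an integer $L\ge1$. In this section, "polynomial" refers to $\log L$ and the size of the LocalOpt instance.

### 4.1 Groups and Flags

Set

$$M=2(s_0+1)K,\qquad s=Ms_0,\qquad \Xi=(2M+1)^K.$$

Each literal $\alpha$ receives $M\operatorname{wt}(\alpha)$ groups $i=(\alpha,r)$, where $r=2,\dots,M\operatorname{wt}(\alpha)+1$. There are $m=30dM$ groups in total.

Let $T(v)$ be the set of groups of the literals in $\mathcal L(v)\cup\mathcal L(v^+)$, so that $|T(v)|=s$. A set of groups is *terminal* if it equals $T(v)$ for a state whose word $w(v)$ is a solution. That word can be read from the literals of the set.

For $i=(\alpha,r)$ and a set $T$ of groups, define

$$p_i(\mathbf u)=\sum_{h\ge1}r^{h-1}(\mathbf P_\alpha\mathbf u)_h,\qquad U_T=\{\mathbf u:\mathbf{Eu}=\mathbf 0,\ p_i(\mathbf u)=0\text{ for all }i\notin T\}.$$

Let $\Lambda(T)$ be the set of literals that have fewer than $K$ groups outside $T$.

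**Lemma 4.1.** *(a) For $i=(\alpha,r)$ and a state $v$, the value $p_i(\mathbf v)$ is an integer of absolute value at most $\Xi$. It is nonzero exactly when $\alpha\in\mathcal L(v)$, and in that case it differs from $p_i(\mathbf v^+)$.*

*(b) If $|T|\le s+M/2$, then $\operatorname{wt}(\Lambda(T))\le s_0$ and $U_T\subseteq U(\Lambda(T))$.*

*Proof.* (a) Both $\mathbf P_\alpha\mathbf v$ and $\mathbf P_\alpha(\mathbf v-\mathbf v^+)$ have at most $K$ entries, all in $\{0,\pm1\}$. Both are nonzero if $\alpha\in\mathcal L(v)$. A nonzero polynomial with such coefficients has no root $r\ge2$, and its absolute value is less than $r^K$.

(b) If the weight were at least $s_0+1$, we would have $|T|>(M-K)(s_0+1)=s+M/2$. For $\mathbf u\in U_T$ and $\alpha\notin\Lambda(T)$, the polynomial with coefficient vector $\mathbf P_\alpha\mathbf u$ has degree less than $K$ and at least $K$ roots. It is therefore zero. □

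For $i=(\alpha,r)$ with $\alpha=(l,\sigma)$, define the linear forms

$$t(\mathbf u)=\sum_ku_k(1),\qquad q_i^0(\mathbf u)=u_{l-1}(\chi_{l-1,\alpha})+(L\Xi+1)\sum_{k:\,l\in W_k}u_k(\chi_{k,\alpha}).$$

They involve only polynomials of degree at most two. On states, $t(\mathbf v)=1$ and

$$q_i^0(\mathbf v)=\begin{cases}L\Xi+1,&\alpha\in\mathcal L(v),\\1,&\alpha=\operatorname{next}(v),\\0,&\text{otherwise.}\end{cases} \tag{4.1}$$

Apply Lemma 3.3 with

$$\gamma_{\pi(v)}=\|\mathbf v\|^2+M\operatorname{wt}(\operatorname{next}(v)). \tag{4.2}$$

This is well defined, because the right-hand side depends only on the parity of the phase. Choose an integer $C_0\ge m$ of polynomial bit length such that

$$1+\|\mathbf u\|^2+\|\mathbf{Hu}\|^2+\sum_i\big(q_i^0(\mathbf u)^2+|q_i^0(\mathbf u)|\big)\le C_0\quad\text{whenever }\|\mathbf u\|_\infty\le\Xi, \tag{4.3}$$

and put $\beta=1/((L+3)C_0)$.

Fix a state $v_0$ whose word is zero. For $i=(\alpha,r)$, let $\epsilon_i=(-1)^r$ if $\alpha\in\mathcal L(v_0)$, and $\epsilon_i=0$ otherwise. Since $M$ is even, the $\epsilon_i$ sum to zero over the groups of each literal. The *flag* of group $i$ is

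$$q_i(\mathbf u)=q_i^0(\mathbf u)+\beta\epsilon_i.$$

Finally, let

$$\Phi(\mathbf u)=\tfrac12\|\mathbf u\|^2+\tfrac12\|\mathbf{Hu}\|^2+\tfrac12(t(\mathbf u)-1)^2,\qquad\Psi_T=\Phi+\tfrac12\sum_{i\notin T}q_i^2,$$

and let $\mathbf u_T$ be the unique minimizer of $\Psi_T$ over $U_T$.

The following lemma is the core of the reduction.

**Lemma 4.2** (gap). *If $|T|=s$ and $T$ is not terminal, there are $i\in T$ and $i'\notin T$ such that*

$$p_i(\mathbf u_T)=0\quad\text{and}\quad|q_{i'}(\mathbf u_T)|\ge L|q_i(\mathbf u_T)|+\beta.$$

*Proof.* We begin with an estimate. Suppose that $\mathbf u_T=\eta\bar{\mathbf u}$, where $\bar{\mathbf u}\in U_T$, $t(\bar{\mathbf u})=1$ and $\|\bar{\mathbf u}\|_\infty\le\Xi$. Minimizing along this line and using (4.3) gives

$$\eta=\frac{1-\beta\sum_{i\notin T}\epsilon_iq_i^0(\bar{\mathbf u})}{1+\|\bar{\mathbf u}\|^2+\|\mathbf H\bar{\mathbf u}\|^2+\sum_{i\notin T}q_i^0(\bar{\mathbf u})^2}\ \ge\ \frac1{C_0}-\beta=(L+2)\beta.$$

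In this situation it suffices to find $i\in T$ and $i'\notin T$ with

$$p_i(\bar{\mathbf u})=0,\qquad|q_{i'}^0(\bar{\mathbf u})|\ge L|q_i^0(\bar{\mathbf u})|+1, \tag{4.4}$$

because then $|q_{i'}(\mathbf u_T)|-L|q_i(\mathbf u_T)|\ge\eta-(L+1)\beta\ge\beta$.

By Lemmas 3.2 and 4.1(b), the following four cases are exhaustive.

*Case 1: $\Lambda(T)$ carries no state, or $U_T=\{\mathbf 0\}$.* The maps $\mathbf H$, $t$ and $q_i^0$ vanish on $U_T$, so $\mathbf u_T=\mathbf 0$. Since $\mathbf v_0\notin U_T$, some group $i'$ of a literal of $\mathcal L(v_0)$ is outside $T$. These literals have fewer than $s$ groups, so $T$ contains a group $i$ of another literal. We have $|q_{i'}(\mathbf 0)|=\beta$ and $p_i(\mathbf 0)=q_i(\mathbf 0)=0$.

*Case 2: $U_T$ is the line through a state vector $\mathbf v$.* By Lemma 4.1(a), $T$ contains all groups of $\mathcal L(v)$. Also $T\ne T(v)$, since $\mathbf v^+\notin U_T$. The two sets have equal size, so there are $i\in T\setminus T(v)$ and $i'\in T(v)\setminus T$. The literal of $i'$ must be $\operatorname{next}(v)$. By (4.1), relation (4.4) holds with $\bar{\mathbf u}=\mathbf v$.

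*Case 3: $U_T$ is a line in $\operatorname{span}\{\mathbf v,\mathbf v^+\}$ containing neither $\mathbf v$ nor $\mathbf v^+$.* Some $p_{i'}$ with $i'\notin T$ cuts this line out of the plane. It is nonzero at both $\mathbf v$ and $\mathbf v^+$, so the literal of $i'$ lies in $\mathcal L(v)\cap\mathcal L(v^+)$. By Lemma 4.1(a), the line is spanned by

$$\bar{\mathbf u}=\frac{p_{i'}(\mathbf v)\,\mathbf v^+-p_{i'}(\mathbf v^+)\,\mathbf v}{p_{i'}(\mathbf v)-p_{i'}(\mathbf v^+)}.$$

The two coefficients sum to one and have absolute value at most $\Xi$. Hence $q_{i'}^0(\bar{\mathbf u})=L\Xi+1$. Since $i'\in T(v)\setminus T$, there is some $i\in T\setminus T(v)$. It satisfies $p_i(\bar{\mathbf u})=0$ and $|q_i^0(\bar{\mathbf u})|\le\Xi$, which gives (4.4).

*Case 4: $U_T=\operatorname{span}\{\mathbf v,\mathbf v^+\}$.* Here $T\supseteq T(v)$, so $T=T(v)$ and $w(v)$ is not a solution. Among the groups outside $T$, the form $q_i^0$ is nonzero on $U_T$ only for the groups of $\operatorname{next}(v^+)$. All of these groups lie outside $T$, and their $\epsilon_i$ sum to zero. By (4.2), up to an additive constant,

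$$2\Psi_T(\theta\mathbf v+\eta\mathbf v^+)=\theta^2\|\mathbf v\|^2+\gamma_{\pi(v^+)}\eta^2+\|\theta\mathbf{Hv}+\eta\mathbf{Hv}^+\|^2+(\theta+\eta-1)^2.$$

At $\theta=0$, the two partial derivatives of $\Psi_T$ are

$$\eta\big(\langle\mathbf{Hv},\mathbf{Hv}^+\rangle+1\big)-1\quad\text{and}\quad\eta\big(\gamma_{\pi(v^+)}+\|\mathbf{Hv}^+\|^2+1\big)-1.$$

By (3.5) they vanish at the same $\eta$, so $\mathbf u_T$ is a multiple of $\mathbf v^+$. Take for $i$ a group of the literal in $\mathcal L(v)\setminus\mathcal L(v^+)$, and for $i'$ a group of $\operatorname{next}(v^+)$. Then (4.4) holds with $\bar{\mathbf u}=\mathbf v^+$. □

### 4.2 Groups of Size Two

We now replace the equations defining $U_T$ by a penalty. For $a\ge1$, let

$$\mathbf c_i(\mathbf u)=(a\,p_i(\mathbf u),\,q_i(\mathbf u))\in\mathbb R^2,\qquad\Phi_a(\mathbf u)=\Phi(\mathbf u)+\tfrac{a^2}2\|\mathbf{Eu}\|^2,\qquad F_T=\Phi_a+\tfrac12\sum_{i\notin T}\|\mathbf c_i\|^2.$$

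The function $F_T$ is 1-strongly convex. Denote its minimizer by $\hat{\mathbf u}_T$.

**Lemma 4.3** (penalization). *An integer $a$ can be computed in polynomial time such that the following hold.*

*(a) For every $T$, $\min F_T>\Psi_T(\mathbf u_T)-1/(2C_0)$.*

*(b) If $|T|=s$ and $T$ is not terminal, there are $i\in T$ and $i'\notin T$ such that*

$$\|\mathbf c_{i'}(\mathbf u)\|\ge L\|\mathbf c_i(\mathbf u)\|+\beta/2\quad\text{whenever }\|\mathbf u-\hat{\mathbf u}_T\|\le a^{-2}.$$

*Proof.* Let $\mathbf E_T$ consist of $\mathbf E$ and the rows $p_i$, $i\notin T$. Then $U_T=\ker\mathbf E_T$ and $F_T(\mathbf u)=\Psi_T(\mathbf u)+\frac{a^2}2\|\mathbf E_T\mathbf u\|^2$. Let $\mathbf Q$ be the Hessian of $\Psi_T$. Since $\nabla\Psi_T(\mathbf u_T)\perp U_T$, the system $\mathbf E_T^T\mathbf E_T\mathbf y=\nabla\Psi_T(\mathbf u_T)$ is solvable. Let $\mathbf y$ be its solution of least norm.

The vectors $\mathbf u_T$ and $\mathbf y$ solve rational linear systems of polynomial size that do not involve $a$. By Cramer's rule and Hadamard's inequality, we can compute an integer $C_1\ge1$, independent of $T$ and $a$, with

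$$\|\mathbf y\|+\|\mathbf{Qy}\|+\|\mathbf E_T\mathbf y\|\le C_1.$$

We enlarge $C_1$ so that every $\mathbf c_i$ is $aC_1$-Lipschitz, and set $a=4(L+1)C_1^2/\beta$.

By convexity of $\Psi_T$,

$$F_T(\mathbf u)\ge\Psi_T(\mathbf u_T)+\langle\mathbf E_T\mathbf y,\mathbf E_T\mathbf u\rangle+\tfrac{a^2}2\|\mathbf E_T\mathbf u\|^2\ge\Psi_T(\mathbf u_T)-\frac{C_1^2}{2a^2}.$$

This proves (a).

Next, $\nabla F_T(\mathbf u_T-\mathbf y/a^2)=-\mathbf{Qy}/a^2$. Strong convexity therefore gives $\|\hat{\mathbf u}_T-\mathbf u_T\|\le C_1/a^2$. For $\mathbf u$ as in (b) and every group $i$,

$$\|\mathbf c_i(\mathbf u)-\mathbf c_i(\mathbf u_T)\|\le\frac{2C_1^2}a=\frac\beta{2(L+1)}.$$

Part (b) now follows from Lemma 4.2. □

**Theorem 4.4** (hardness for every stepsize). *Given a LocalOpt instance and an integer $L\ge1$ in binary, one can construct in polynomial time an instance of Example 1.1 such that a solution can be computed in polynomial time from any of its $L$-stationary points.*

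*Proof.* Use the groups and the sparsity level $s$ of Section 4.1, and define

$$f(\mathbf x)=\min_{\mathbf u}F(\mathbf x,\mathbf u),\qquad F(\mathbf x,\mathbf u)=\Phi_a(\mathbf u)+\tfrac12\sum_{i=1}^m\|\mathbf x_i-\mathbf c_i(\mathbf u)\|^2. \tag{4.5}$$

We can write $F=\frac12\|\mathbf{Ju}-(\mathbf b_0,\mathbf x-\mathbf c(\mathbf 0))\|^2$, with rational $\mathbf b_0$ and a rational matrix $\mathbf J$ of full column rank. Thus $f(\mathbf x)=\frac12\|\boldsymbol\Pi(\mathbf b_0,\mathbf x-\mathbf c(\mathbf 0))\|^2$, where $\boldsymbol\Pi=\mathbf I-\mathbf J(\mathbf J^T\mathbf J)^{-1}\mathbf J^T$ is an orthogonal projector. This is a rational least squares function with $L_f\le1$. It is strictly convex because $F$ is.

Let $\mathbf x$ be $L$-stationary, take $T$ as in Lemma 2.2, and let $\mathbf u$ attain the minimum in (4.5). The pair $(\mathbf x,\mathbf u)$ minimizes $F$ subject to $I_1(\mathbf x)\subseteq T$. Hence $\mathbf u=\hat{\mathbf u}_T$, and $\mathbf x_i=\mathbf c_i(\mathbf u)$ for $i\in T$.

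Since $\nabla_if(\mathbf x)=\mathbf x_i-\mathbf c_i(\mathbf u)$, the scores are $\|\mathbf c_i(\mathbf u)\|^2$ in $T$ and $\|\mathbf c_i(\mathbf u)\|^2/L^2$ outside $T$. Therefore

$$\|\mathbf c_{i'}(\mathbf u)\|\le L\|\mathbf c_i(\mathbf u)\|\quad\text{for all }i\in T,\ i'\notin T. \tag{4.6}$$

By Lemma 4.3(b), $T$ is terminal, and a solution can be read from it. □

**Remark 4.5** (approximate fixed points). Exactness is not needed. Suppose that a proximal gradient step from $\mathbf x$ retains the set $T$ of $s$ groups and has length at most $\varepsilon$. Then $\|\nabla_if(\mathbf x)\|\le L\varepsilon$ in $T$, and $\|\mathbf x_i\|\le\varepsilon$ outside $T$. So (4.6) holds up to an error $L(L+1)\varepsilon$. If $\mathbf C_i$ is the linear part of $\mathbf c_i$, then

$$\nabla F_T(\mathbf u)=\sum_{i\in T}\mathbf C_i^T\nabla_if(\mathbf x)+\sum_{i\notin T}\mathbf C_i^T\mathbf x_i,$$

and hence $\|\mathbf u-\hat{\mathbf u}_T\|\le maC_1L\varepsilon$. For a suitable $\varepsilon>0$ of polynomial bit length, Lemma 4.3(b) again shows that $T$ is terminal.

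### 4.3 Ordinary Sparsity with Bounds

With bounds on the variables, a single coordinate can stand for the norm of a pair.

**Theorem 4.6** (hardness for ordinary sparsity). *Theorem 4.4 also holds with Example 1.2 in place of Example 1.1.*

*Proof.* It suffices to construct an instance with $L_f\le9$, since we can run the construction for $9L$ and divide $f$ by 9.

Let $c_{i1},\dots,c_{i4}$ be the four functions $\pm ap_i$ and $\pm q_i$. Choose an integer $R$ with $\|\mathbf c_i(\mathbf u)\|_1<R$ for all $i$ and all $\|\mathbf u\|\le2$. Put $\Gamma=2^{15}Rm^3L^2$ and $\varepsilon=1/(a^2mR)$.

The variables are $\xi_i\in[-R,R]$ and $y_{ih}\in[-\Gamma,\Gamma]$, and the sparsity level is $s+4m$. For $\mathbf x=(\boldsymbol\xi,\mathbf y)$, let $f(\mathbf x)=\min_{\mathbf u}\tilde F(\mathbf x,\mathbf u)$, where

$$\tilde F=\Phi_a(\mathbf u)+\tfrac{\varepsilon^2}2\|\boldsymbol\xi\|^2+\tfrac12\sum_{i,h}\big(c_{ih}(\mathbf u)-\xi_i+\Gamma-y_{ih}\big)^2.$$

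As before, $f$ is a strictly convex rational least squares function, and $L_f\le5+\varepsilon^2\le9$. Let $\bar{\mathbf x}$ have $\boldsymbol\xi=\mathbf 0$ and all $y_{ih}=\Gamma$. Taking $\mathbf u=\mathbf 0$ gives

$$f(\bar{\mathbf x})\le\tfrac12+m\beta^2\le1,\qquad f(\mathbf 0)\le3m\Gamma^2.$$

Let $\mathbf x$ be $L$-stationary, and let $\tilde T$ be a set of $s+4m$ variables as in Lemma 2.2. Then $f(\mathbf x)\le f(\mathbf 0)$, so $\|\nabla f(\mathbf x)\|\le\sqrt{18f(\mathbf x)}\le8m\Gamma$.

*Step 1: $\tilde T$ contains every $y_{ih}$.* Suppose that some $y_{ih}$ is outside $\tilde T$. The residuals containing $c_{ih}$ and its negative have sum at least $\Gamma-2R$, so

$$f(\mathbf x)\ge(\Gamma-2R)^2/4\ge1+\Gamma^2/8.$$

By convexity, $\nabla f(\mathbf x)^T(\bar{\mathbf x}-\mathbf x)\le-\Gamma^2/8$. In this sum the variables in $\tilde T$ contribute nonnegative terms, and the $\xi_i$ outside $\tilde T$ contribute zero. So some $y$-variable outside $\tilde T$ has a partial derivative of absolute value at least $\Gamma/(32m)$. Its score is at least $(\Gamma/(32mL))^2=32Rm\Gamma$.

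However, $\tilde T$ contains some $\xi_i$, whose score is at most $2R(R+8m\Gamma)\le18Rm\Gamma$. This contradicts Lemma 2.2.

*Step 2: the set $T=\{i:\xi_i\in\tilde T\}$ is terminal.* By Step 1, $|T|=s$ and $f(\mathbf x)\le f(\bar{\mathbf x})\le1$. The inner minimizer $\mathbf u$ therefore satisfies $\|\mathbf u\|\le2$.

The pair $(\mathbf x,\mathbf u)$ minimizes $\tilde F$ subject to the bounds and to $\xi_i=0$ for $i\notin T$. Minimizing over $\mathbf y$ turns each residual into $(c_{ih}(\mathbf u)-\xi_i)_+$. This has two consequences.

- For $i\in T$, the value $\xi_i$ minimizes $\varepsilon^2\xi^2+\sum_h(c_{ih}(\mathbf u)-\xi)_+^2$. Hence $0\le\xi_i\le\|\mathbf c_i(\mathbf u)\|_\infty<R$, and its score is $\xi_i^2\le\|\mathbf c_i(\mathbf u)\|^2$.
- For $i\notin T$, the four residuals contribute $\frac12\|\mathbf c_i(\mathbf u)\|^2$ to $\tilde F$. The score of $\xi_i$ is $\|\mathbf c_i(\mathbf u)\|_1^2/L^2\ge\|\mathbf c_i(\mathbf u)\|^2/L^2$.

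Thus (4.6) holds at $\mathbf u$.

Since $F_T(\mathbf 0)\le1$, we have $\|\hat{\mathbf u}_T\|\le2$. Compare $(\mathbf x,\mathbf u)$ with the point given by $\hat{\mathbf u}_T$, the values $\xi_i=R$ on $T$, and the best $\mathbf y$. This gives

$$F_T(\mathbf u)\le\tilde F(\mathbf x,\mathbf u)\le F_T(\hat{\mathbf u}_T)+\tfrac12\varepsilon^2mR^2.$$

By strong convexity, $\|\mathbf u-\hat{\mathbf u}_T\|\le a^{-2}$. Lemma 4.3(b) shows that $T$ is terminal. □

**Corollary 4.7** (complexity of the hierarchy). *In each of Examples 1.1 and 1.2, the problems of finding an $L$-stationary point, an $L$-PCWO point and a CWO point are all PLS-complete. The integer $L\ge1$ may be fixed or given in binary.*

*Proof.* Hardness follows from Theorems 2.1, 4.4 and 4.6.

For membership, give a support $S$ with $|S|\le s$ the cost $f(\mathcal O(S))$. Its neighbors are the supports tested by the CWO condition at $\mathcal O(S)$. The oracle is computable exactly in polynomial time [11]. The costs have polynomial bit length, so scaling and rounding turns them into integers without changing their order. A local optimum yields a CWO point, which satisfies all three conditions by Theorem 2.1. □

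## 5 Methods

### 5.1 An Exponential Lower Bound

The next result requires no complexity assumption and covers every rule for choosing groups.

**Theorem 5.1** (long descent paths). *For all integers $\nu,L\ge1$, there are an instance of Example 1.1 with $m=O(\nu^7)$ groups, a GSO point $\mathbf x^0$, and a number $M=\Theta(m^{6/7})$ with the following property. Let $\mathbf x^0,\dots,\mathbf x^n$ be feasible points satisfying*

$$f(\mathbf x^k)\le f(\mathbf x^0),\qquad|I_1(\mathbf x^{k+1})\setminus I_1(\mathbf x^k)|\le M/2.$$

*If $\mathbf x^n$ is $L$-stationary, then $n\ge2^\nu-1$. In particular, PGCD and FGCD started at $\mathbf x^0$ take $2^{\Omega(m^{1/7})}$ iterations.*

*Proof.* Regard words as integers, and take $N(w)=\min\{w+1,2^\nu-1\}$ and $V(w)=2^\nu-w$. The only solution is $2^\nu-1$. The number expanded in Section 3.1 is $V'-1$, so we can take $d=O(\nu)$. Use the function (4.5), for which $M=\Theta(d^6)$ and $m=\Theta(d^7)$.

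Let $T_0$ consist of the groups of $\mathcal L(v_0)$, and let $\mathbf x^0=\mathcal O(T_0)$. By (4.3),

$$f(\mathbf x^0)\le\min_\eta\Psi_{T_0}(\eta\mathbf v_0)\le\frac12-\frac1{2C_0}.$$

If $|T|\le s$ and $\Lambda(T)$ carries no state, then $t$ vanishes on $U_T$, so $\Psi_T(\mathbf u_T)\ge\frac12$. By Lemma 4.3(a), every point supported in $T$ is then worse than $\mathbf x^0$. Consequently each $\Lambda(I_1(\mathbf x^k))$ carries a state $v^k$, and $v^0=v_0$.

Apply Lemmas 4.1(b) and 3.2 to $I_1(\mathbf x^k)\cup I_1(\mathbf x^{k+1})$. They show that $v^k$ and $v^{k+1}$ are equal or consecutive, so their words differ by at most one. By the proof of Theorem 4.4, $I_1(\mathbf x^n)$ lies in a terminal set. Hence $w(v^n)=2^\nu-1$, while $w(v^0)=0$. □

### 5.2 Three Tractable Cases

In this subsection $B$ is the whole space, and $\mathcal O(S)$ is assumed to exist for every $S$. For least squares an oracle call solves a linear system, so polynomial call counts give polynomial running times. In the next two theorems we take

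$$\ell=L_f^G,\qquad L>\ell,\qquad\delta=1-\ell/L.$$

At a GSO point the gradient vanishes on the active groups. PGCD therefore tests an active group of least norm and an inactive group of largest gradient norm [4, Remark 4.9].

#### 5.2.1 Bounded condition number

The following bound depends neither on $m$ nor on the starting point. Its proof combines a linear decrease estimate of the kind used in [17] with a scale-separation argument in the spirit of [7].

**Theorem 5.2** (conditioning). *Let $\lambda=0$. Suppose that, for some $\mu>0$,*

$$f(\mathbf y)\ge f(\mathbf x)+\nabla f(\mathbf x)^T(\mathbf y-\mathbf x)+\tfrac\mu2\|\mathbf y-\mathbf x\|^2\quad\text{for all }\mathbf x,\mathbf y\in C_s,$$

*and put $\kappa=\ell/\mu$. From any GSO point, PGCD reaches an $L$-stationary point within $s\tau$ iterations, where*

$$\tau=1+\Big\lfloor\frac{\kappa s}\delta\ln\frac{16\kappa^2s^3}{\delta^2}\Big\rfloor.$$

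*Proof.* Let $\mathbf x^n$ be the first $L$-stationary iterate. Put $\Delta_k=f(\mathbf x^k)-f(\mathbf x^n)$ and $G_k=\max_j\|\nabla_jf(\mathbf x^k)\|$.

For $k<n$, either fewer than $s$ groups are active, or the smallest active group has norm less than $G_k/L$. Give the entering group $j$ the value $-\nabla_jf(\mathbf x^k)/\ell$, and in the second case delete the smallest group. By (2.1), in both cases

$$\Delta_k\ge\Delta_k-\Delta_{k+1}\ge\frac{\delta G_k^2}{2\ell}>0. \tag{5.1}$$

Let $J_k=I_1(\mathbf x^n)\setminus I_1(\mathbf x^k)$. The convexity assumption gives

$$\Delta_k\le\sum_{j\in J_k}\Big(G_k\|\mathbf x_j^n\|-\frac\mu2\|\mathbf x_j^n\|^2\Big)\le\frac{sG_k^2}{2\mu}. \tag{5.2}$$

Together these yield $\Delta_{k+1}\le(1-\frac\delta{\kappa s})\Delta_k$.

Let $r_k=\max_{j\in J_k}\|\mathbf x_j^n\|$. By (5.2), $\Delta_k\le sG_kr_k$. Since the sum in (5.2) is positive, the Cauchy–Schwarz inequality also gives $r_k\le2\sqrt s\,G_k/\mu$. Using (5.1), we obtain

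$$\frac{\delta}{2\ell s^2}\,\Delta_k\le r_k^2\le\frac{8s\ell}{\delta\mu^2}\,\Delta_k.$$

By the choice of $\tau$, it follows that $r_{k+\tau}<r_k$ whenever $k+\tau<n$. Each $r_k$ is one of the at most $s$ nonzero group norms of $\mathbf x^n$. Hence $n\le s\tau$. □

Thus, unless every problem in PLS is polynomially solvable, any reduction proving Theorem 4.4 for $L\ge2$ must produce superpolynomial condition numbers.

#### 5.2.2 A penalty instead of the constraint

The next bound is a sufficient-decrease count, as in [13], started from an unconstrained minimizer.

**Theorem 5.3** (penalty). *Let $s=m$ and $\lambda>0$. Started at $\mathcal O(\{1,\dots,m\})$, PGCD reaches an $L$-stationary point within $m/\delta$ iterations.*

*Proof.* By [4, Corollary 4.3], a GSO point that is not $L$-stationary has an active group with $\|\mathbf x_i\|^2<2\lambda/L$, or an inactive group with $\|\nabla_jf(\mathbf x)\|^2>2\lambda L$. By (2.1), deleting the former gains more than $\lambda(1-\ell/L)$, and adding the latter gains more than $\lambda(L/\ell-1)$. Both gains are at least $\lambda\delta$. The initial objective value exceeds the optimal one by at most $\lambda m$. □

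#### 5.2.3 A stepsize that is not prescribed

Let $\lambda=0$ and let $f$ be strictly convex. The following procedure shrinks a working set whose minimizer remains infeasible.

**Algorithm 1: working-set elimination**

Input: $\mathbf x\in C_s$. Set $W=\{1,\dots,m\}$. If $\mathcal O(W)\in C_s$, return $\mathcal O(W)$.

1. Replace $\mathbf x$ by the best feasible point among $\mathcal O(I_1(\mathbf x))$ and the points $\mathcal O(W\setminus\{i\})$, $i\in W$.
2. If $|I_1(\mathbf x)|=s$, return $\mathbf x$.
3. Choose $j\in W$ with $\nabla_jf(\mathbf x)\ne\mathbf 0$, and replace $\mathbf x$ by $\mathcal O(I_1(\mathbf x)\cup\{j\})$.
4. Delete from $W$ a group that is inactive at $\mathbf x$, and go to step 1.

**Theorem 5.4** (local minimizers). *Algorithm 1 makes $O(m^2)$ oracle calls. Its output is a local minimizer of (P), is no worse than the input, and is $L$-stationary for all sufficiently large $L$.*

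*Proof.* If the initial test succeeds, the output is a global minimizer with zero gradient. Otherwise we claim that $I_1(\mathbf x)\subseteq W$ and $\mathcal O(W)\notin C_s$ whenever step 1 begins.

Assume this holds. Then $\mathbf x\ne\mathcal O(W)$, so step 3 is possible and strictly lowers $f$. Also $|W|>s$, so step 4 is possible. If it deletes $i$, then $f(\mathcal O(W\setminus\{i\}))\le f(\mathbf x)$. This value is below that of every feasible candidate in step 1, so $\mathcal O(W\setminus\{i\})$ is infeasible. The claim follows.

Since $W$ shrinks and keeps more than $s$ elements, there are at most $m-s$ rounds, each with at most $m+2$ calls. The output is a GSO point with exactly $s$ active groups. All nearby feasible points have the same support, so it is a local minimizer. It is $L$-stationary as soon as

$$L\min_{i\in I_1(\mathbf x)}\|\mathbf x_i\|\ge\max_j\|\nabla_jf(\mathbf x)\|.\qquad\square$$

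Theorem 5.4 applies to the instances of Theorem 4.4. On these instances, a point that is stationary for some stepsize can be found in polynomial time, while finding one for the prescribed stepsize is PLS-complete.

## References

[1] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571, 2020.

[2] L. Baldassarre, N. Bhan, V. Cevher, A. Kyrillidis, and S. Satpathi. Group-sparse model selection: Hardness and relaxations. *IEEE Transactions on Information Theory*, 62(11):6508–6534, 2016.

[3] A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM Journal on Optimization*, 23(3):1480–1509, 2013.

[4] A. Beck and N. Hallak. Optimization problems involving group sparsity terms. *Mathematical Programming*, doi:10.1007/s10107-018-1277-1. Statement numbers refer to the preprint of May 18, 2017.

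[5] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 27(3):265–274, 2009.

[6] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, 70(1), 2023.

[7] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by canceling negative cycles. *Journal of the ACM*, 36(4):873–886, 1989.

[8] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

[9] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37(1):79–100, 1988.

[10] A. Kontogiannis, I. Panageas, and V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.

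[11] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[12] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[13] Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. arXiv:1211.0056, 2012.

[14] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2):227–234, 1995.

[15] D. Papp. On the complexity of local search in unconstrained quadratic binary optimization. arXiv:math/0701184, 2007.

[16] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20(1):56–87, 1991.

[17] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

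[18] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.
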